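# Generalized semi-inner products with exact Riesz representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Banach spaces $V$ and functions $\varphi$ for which some generalized semi-inner product (g.s.i.p.) of type $\varphi$ represents every continuous linear functional by exactly one vector. Neither smoothness nor strict convexity is necessary. A separable space has an ordinary semi-inner product of this kind if and only if it is reflexive and the exposed points of its unit ball coincide with the smooth points. Functions $\varphi$ of locally bounded variation yield no further spaces. In contrast, one continuous $\varphi$, built from a Weierstrass series, serves all separable reflexive spaces, with a Borel Riesz map. As an application, the representer theorem of regularized learning holds in all these spaces up to a scalar factor, which can be removed only in smooth spaces.

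*Keywords:* Generalized semi-inner products; Duality mappings; Riesz representation theorem; One-to-one selections; Representer theorems

## 1. Introduction

Let $V\neq\{0\}$ be a Banach space over $\mathbb K=\mathbb R$ or $\mathbb C$, and let $\varphi:\mathbb R_+\to\mathbb R_+$ vanish exactly at $0$. Put $\psi(t):=t/\varphi(t)$ and $\psi(0):=0$. Following Zhang and Zhang [19], a compatible *generalized semi-inner product* (g.s.i.p.) of type $\varphi$ is a function $[\cdot,\cdot]_\varphi:V\times V\to\mathbb K$ such that

1. $[\cdot,y]_\varphi$ is linear for each $y$;
2. $[x,x]_\varphi>0$ and $\varphi([x,x]_\varphi)=\|x\|$ for $x\neq0$;
3. $|[x,y]_\varphi|\le\varphi([x,x]_\varphi)\,\psi([y,y]_\varphi)$ for all $x,y$.

All g.s.i.p. below are compatible. The choice $\varphi(t)=\sqrt t$ gives the semi-inner products (s.i.p.) of Lumer [11], and $\varphi(t)=t^{1/p}$ gives those of Nath [15]. Define the Riesz map $J:V\to V^*$ by $J(y):=[\cdot,y]_\varphi$. We call the g.s.i.p. *full* if $J$ is surjective and *exact* if $J$ is bijective.

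Giles [6] proved that the s.i.p. of a smooth, uniformly convex space is exact. The same holds for smooth, strictly convex, reflexive spaces [3]. Hypotheses of this kind underlie the use of s.i.p. in reproducing kernel Banach spaces [7,10,18]. Faulkner's characterization of reflexivity [5] needs no smoothness, provided that the s.i.p. may depend on the functional to be represented. Surjectivity for a fixed g.s.i.p. is asserted without smoothness in [19, Theorems 3.4 and 3.8], but we shall see that an extra hypothesis is needed there.

A nonsmooth space has many s.i.p., and the definition above also leaves $\varphi$ free. This suggests a question that, to our knowledge, has not been studied: *which Banach spaces admit an exact g.s.i.p., and of which types?* We give a complete answer.

Firstly, in Section 2 we characterize all pairs $(V,\varphi)$ that admit a full or an exact g.s.i.p. In particular, a separable reflexive space has a full s.i.p. if and only if every exposed point of its ball is smooth. It has an exact s.i.p. if and only if the exposed and the smooth points coincide. The latter can happen in a three-dimensional space that is neither smooth nor strictly convex.

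Secondly, in Section 3 we show that the freedom in $\varphi$ removes these geometric conditions. For

$$\varphi(t)=\sqrt t\,\exp\Big(\sum_{k=1}^\infty10^{-k}\sin\big(2\pi\,1000^k\ln t\big)\Big),\tag{1.1}$$

every reflexive space of density at most $\mathfrak c:=2^{\aleph_0}$ has an exact g.s.i.p. In separable spaces, $J$ can be a Borel isomorphism. The bound $\mathfrak c$ is sharp. The series, as a function of $\ln t$, can be replaced by one with any prescribed modulus of continuity weaker than Lipschitz, but not by a Lipschitz function.

Finally, in Section 4 we obtain a representer theorem and a characterization equation through one bijection $J$, in every separable reflexive space. Both involve a rescaling of the minimizer. Without rescaling, the representer theorem for two samples already forces smoothness.

## 2. Existence of full and exact g.s.i.p.

Let $S$ and $S^*$ be the unit spheres of $V$ and $V^*$, and set

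$$\Pi:=\{(x,u)\in S\times S^*:u(x)=1\},$$
$$D(x):=\{u:(x,u)\in\Pi\},\qquad F(u):=\{x:(x,u)\in\Pi\}.$$

We write $\#A$ for the cardinality of $A$. A point $x\in S$ is *smooth* if $\#D(x)=1$, and *exposed* if $F(u)=\{x\}$ for some $u$. The sets $D(x)$ and $F(u)$ are convex, so each has either at most one point or at least $\mathfrak c$ points. We regard

$$\Gamma_\varphi:=\{(\varphi(t)x,\psi(t)u):t>0,\ (x,u)\in\Pi\}$$

as a bipartite graph with sides $V\setminus\{0\}$ and $V^*\setminus\{0\}$.

**Lemma 2.1.** *A map $J:V\to V^*$ is the Riesz map of a g.s.i.p. of type $\varphi$ if and only if $J(0)=0$ and $(y,J(y))\in\Gamma_\varphi$ for all $y\ne0$.*

**Proof.** For a g.s.i.p., condition 3 gives $J(0)=0$. If $y\neq0$ and $t:=[y,y]_\varphi$, then $\|y\|=\varphi(t)$, $\|J(y)\|_*\le\psi(t)$ and $J(y)(y)=\varphi(t)\psi(t)$. Thus $(y,J(y))\in\Gamma_\varphi$.

Conversely, if $(y,J(y))=(\varphi(t)x,\psi(t)u)$ with $(x,u)\in\Pi$, then $J(y)(y)=t$, $\|y\|=\varphi(t)$ and $\|J(y)\|_*=\psi(t)$. Conditions 1–3 follow. □

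We shall use two known theorems.

**Lemma 2.2** (Milner and Shelah [13]). *Consider a bipartite graph with sides $X,Y$ of any cardinality. Suppose that each $y\in Y$ has a neighbor, and that $\deg y\ge\deg x$ whenever $x\in X$ and $y\in Y$ are adjacent. Then some injection $Y\to X$ sends each vertex to a neighbor.*

**Lemma 2.3** (Amir and Lindenstrauss [1]). *If $C\subseteq V$ is nonempty, convex and weakly compact, then there is $w\in V^*$ whose real part attains its maximum over $C$ at exactly one point.*

We also recall the Schröder–Bernstein construction. Given injections $L:X\to Y$ and $K:Y\to X$, let $X_1:=\bigcup_{n\ge0}(KL)^n(X\setminus K(Y))$. Then

$$J:=L\ \text{ on }X_1,\qquad J:=K^{-1}\ \text{ on }X\setminus X_1\tag{2.1}$$

is a bijection from $X$ onto $Y$.

Call the pair $(V,\varphi)$ *admissible* if $V$ is reflexive and at least one of the following holds.

**(A)** $\#D(x)\le\#F(u)$ for all $(x,u)\in\Pi$, and there is $\theta:(0,\infty)\to(0,\infty)$ such that $\psi\circ\theta$ is the identity and $\varphi\circ\theta$ is injective.

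**(B)** $\#D(x)\le\max\{\#F(u),\mathfrak c\}$ for all $(x,u)\in\Pi$, and $\psi$ takes each positive value $\mathfrak c$ times.

A *transversal* for $(V,\varphi)$ is an injection $K:V^*\setminus\{0\}\to V\setminus\{0\}$ with $(K(v),v)\in\Gamma_\varphi$ for all $v$.

**Proposition 2.4.** *The pair $(V,\varphi)$ has a transversal if and only if it is admissible.*

**Proof.** Let $K$ be a transversal. Every functional then attains its norm, so $V$ is reflexive by James' theorem [8]. Fix $(x,u)\in\Pi$ and put $U:=\frac12(u+D(x))\subseteq D(x)$. Then $\#U=\#D(x)$, and $F(w)\subseteq F(u)$ for $w\in U$. For $s>0$, the map $K$ therefore injects $sU$ into $\{\varphi(t)z:\psi(t)=s,\ z\in F(u)\}$. Hence

$$\#D(x)\le\#\psi^{-1}(\{s\})\cdot\#F(u),\qquad s>0.\tag{2.2}$$

This gives the first half of (B).

Suppose that $\#D(x)>\#F(u)$ for some $(x,u)\in\Pi$. By (2.2), $F(u)$ cannot have $\mathfrak c$ or more points. Thus $\#F(u)=1$ and $\#D(x)\ge\mathfrak c$, and (2.2) gives the second half of (B).

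If there is no such pair, the first half of (A) holds. By Lemma 2.3 applied to the unit ball, choose $u$ with $F(u)=\{x\}$. Then $K(su)=\varphi(\theta(s))x$ for some $\theta(s)$ with $\psi(\theta(s))=s$. Since $K$ is injective, so is $\varphi\circ\theta$. Thus (A) holds.

Conversely, let $V$ be reflexive, so that every $F(u)$ is nonempty. Under (A), Lemma 2.2 applied to $\Pi$ gives an injection $k:S^*\to S$ with $k(u)\in F(u)$. Then $K(su):=\varphi(\theta(s))k(u)$ is a transversal.

Under (B), note that $\varphi(t)=t/s$ is injective on $\psi^{-1}(\{s\})$. The degree of $su$ in $\Gamma_\varphi$ is therefore $\mathfrak c\cdot\#F(u)$. A neighbor $rx$ of $su$ has $(x,u)\in\Pi$, and its degree is at most $\mathfrak c\cdot\#D(x)\le\mathfrak c\cdot\#F(u)$. Lemma 2.2 applied to $\Gamma_\varphi$ gives a transversal. □

A g.s.i.p. of type $\varphi$ can exist only if $\varphi$ is onto $\mathbb R_+$. The next theorem thus covers all cases.

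**Theorem 2.5.** *Let $\varphi$ be onto $\mathbb R_+$. Then $V$ has a full g.s.i.p. of type $\varphi$ if and only if $(V,\varphi)$ is admissible. It has an exact one if and only if both $(V,\varphi)$ and $(V^*,\psi)$ are admissible.*

**Proof.** A right inverse of a surjective Riesz map gives a transversal. Conversely, given a transversal $K$, set $J(0):=0$ and $J:=K^{-1}$ on the range of $K$. Send each remaining vector to any neighbor in $\Gamma_\varphi$; one exists by the Hahn–Banach theorem and the surjectivity of $\varphi$. By Lemma 2.1 this defines a full g.s.i.p.

For reflexive $V$, the graph of $(V^*,\psi)$ is $\Gamma_\varphi$ with its sides interchanged. If $J$ is bijective, then $J^{-1}$ and $J$ are transversals for the two pairs. Conversely, (2.1) combines two such transversals into a bijection whose graph lies in $\Gamma_\varphi$. Proposition 2.4 completes the proof. □

Call $V$ *balanced* if it is reflexive and $\#D(x)=\#F(u)$ for all $(x,u)\in\Pi$. Call it *semi-balanced* if it is reflexive and $\#D(x)\le\#F(u)$ on $\Pi$.

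**Corollary 2.6.** *The following are equivalent:*

(a) *$V$ has an exact s.i.p.;*

(b) *$V$ has an exact g.s.i.p. whose type is of locally bounded variation on $(0,\infty)$;*

(c) *$V$ is balanced.*

*The s.i.p. in* (a) *can be chosen so that $[x,\alpha y]=\bar\alpha[x,y]$ for all $\alpha\in\mathbb K$. The equivalence also holds with "full" and "semi-balanced" in place of "exact" and "balanced".*

*A reflexive space of density at most $\mathfrak c$ is semi-balanced if and only if every exposed point is smooth. It is balanced if and only if the exposed and the smooth points coincide.*

**Proof.** Clearly (a) implies (b). A function $f$ of bounded variation on $[t_0,t_1]$ is a Lipschitz function of the strictly increasing function $t+\operatorname{Var}(f;[t_0,t])$. By Banach's indicatrix theorem [2], $f$ therefore takes almost every value only finitely often. Apply this to $\varphi$ and to $1/\psi(t)=\varphi(t)/t$ on countably many intervals covering $(0,\infty)$. It follows that (B) fails for both $(V,\varphi)$ and $(V^*,\psi)$. Thus (b) implies (c), by Theorem 2.5. For $\varphi(t)=\sqrt t$, the second half of (A) holds with $\theta(s)=s^2$, so (c) implies (a). The same argument treats full g.s.i.p.

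To obtain homogeneity, identify points of $S$, and of $S^*$, that differ by a unimodular factor. Each $D(x)$ and $F(u)$ meets a class at most once, so the quotient of the graph $\Pi$ has the same degrees as $\Pi$. Lemma 2.2 and (2.1) match the classes bijectively. Let $j(x)$ be the element of $D(x)$ in the class matched with that of $x$. Then $J(rx):=rj(x)$, $r\ge0$, is a bijective, conjugate homogeneous Riesz map.

If $V$ is reflexive of density at most $\mathfrak c$, then $\#V=\#V^*=\mathfrak c$. All degrees in $\Pi$ are thus $1$ or $\mathfrak c$. The inequality $\#D(x)\le\#F(u)$ on $\Pi$ then says that exposed points are smooth. The reverse inequality says that smooth points are exposed. □

**Remark 2.7.** Let $\varphi$ be a gauge function, that is, an increasing homeomorphism of $\mathbb R_+$, and put $\gamma(r):=\varphi^{-1}(r)/r$. Since $\gamma=\psi\circ\varphi^{-1}$, the argument above shows that a full g.s.i.p. of type $\varphi$ exists precisely when $V$ is semi-balanced and $\gamma$ maps onto $(0,\infty)$. An exact one exists precisely when $V$ is balanced and $\gamma$ is a bijection of $(0,\infty)$.

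The space $\mathbb K^2$ with the norm $\|\cdot\|_1+\|\cdot\|_2$ is reflexive and strictly convex, but has a nonsmooth exposed point. It has no full g.s.i.p. of any gauge type. Hence Lemma 3.3 and Theorems 3.4 and 3.8 of [19] require an additional hypothesis. Smoothness suffices, and it is assumed in the applications made there.

In dimension two, distinct $u,v\in D(x)$ are linearly independent, so $(u+v)/2$ exposes $x$. By this observation and its dual, a balanced plane is smooth and strictly convex. This fails in dimension three.

**Proposition 2.8.** *There is a norm on $\mathbb K^3$ that is neither smooth nor strictly convex and has an exact s.i.p.*

**Proof.** For smooth norms $p\le q$ on $\mathbb K^3$ and a linear functional $\ell$, put

$$N[p,q,\ell]:=p+\sqrt{(q-p)^2+|\ell|^2}.$$

This is a norm, because $r+\sqrt{(s-r)_+^2+t^2}$ is convex, positively homogeneous and nondecreasing in each variable on $\mathbb R_+^3$. It is smooth outside $Z:=\{p=q,\ \ell=0\}$. At $z\in Z\setminus\{0\}$, the nonnegative function $q-p$ has derivative zero. The norming functionals of $z$ for $N[p,q,\ell]$ are therefore

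$$p'(z)+\zeta\ell,\qquad|\zeta|\le1,\tag{2.3}$$

where $p'(z)$ is its norming functional for $p$.

We apply this twice. On the dual space, for $j=1,2$, let

$$e_j(u):=(|u_1|^2+j|u_2|^2+j|u_3|^2)^{1/2},\qquad h_j:=e_j+N[e_1,e_2,u_2].$$

The norms $h_1\le h_2$ are strictly convex, agree exactly on the first axis, and are smooth off that axis. By (2.3), for both norms the set of norming vectors of $(1,0,0)$ is $\Delta:=\{(2,\zeta,0):|\zeta|\le1\}$.

Let $p$ and $q$ be the dual norms of $h_2$ and $h_1$. They are smooth, and $p\le q$. The only exposed faces of the $p$-ball with more than one point are $\alpha\Delta$, $|\alpha|=1$. On $\Delta$ we have $p=q=1$ and $p'=(\frac12,0,0)$. Conversely, if $p(z)=q(z)=1$ and $u=p'(z)$, then $1=u(z)\le h_1(u)\le h_2(u)=1$. So $u$ lies on the first axis, and $z\in\alpha\Delta$ for some $|\alpha|=1$. Hence $\{p=q\}=\mathbb K\Delta$.

Now let $\|\cdot\|:=p+N[p,q,z_3]$. By (2.3), its nonsmooth unit vectors are the unimodular multiples of the points $x\in\frac12\Delta$, and for these $x$

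$$D(x)=\{(1,0,\zeta):|\zeta|\le1\}.$$

Each of these functionals equals $1$ on all of $\frac12\Delta$. Thus the norm is neither smooth nor strictly convex, and $\#D(x)>1$ implies $\#F(u)>1$ on $\Pi$.

Conversely, suppose that $x\neq x'$ lie in $F(u)$. Then $\|x+x'\|=2$, which forces $p(x+x')=p(x)+p(x')$. So $x/p(x)$ and $x'/p(x')$ are distinct points of an exposed face of the $p$-ball. Hence $x\in\mathbb K\Delta$ and $\#D(x)>1$. The space is balanced, and Corollary 2.6 applies. □

## 3. The Riesz representation in all separable reflexive spaces

We now construct continuous functions that realize alternative (B). Let $d_0=1$, and choose $d_k>0$ so that each $d_{k-1}/d_k$ is an even integer not less than $1000$. Set

$$W(\tau):=\sum_{k=1}^\infty100^kd_k\sin(2\pi\tau/d_k),\qquad\varphi(t):=\sqrt t\,e^{W(\ln t)},\qquad\varphi(0):=0.\tag{3.1}$$

The series converges uniformly, so $\varphi$ is continuous and onto $\mathbb R_+$. The choice $d_k=1000^{-k}$ gives (1.1). With $a(\tau):=\tau/2+W(\tau)$ and $b(\tau):=\tau/2-W(\tau)$, we have

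$$\varphi(e^\tau)=e^{a(\tau)},\qquad\psi(e^\tau)=e^{b(\tau)},\qquad a(\tau)+b(\tau)=\tau.$$

Continuous functions with uncountable level sets are classical. To obtain a Borel Riesz map we need Borel one-to-one selections, a subject studied in general in [4,12]. We construct them directly, by recording each functional in the norm of its representer. For $\xi\in\{0,1\}^{\mathbb N}$ let

$$E_\xi:=\bigcap_{k\ge1}d_k\big([3\xi_k,3\xi_k+2]+6\mathbb Z\big).$$

These sets are pairwise disjoint. Their union $E=\bigcap_kd_k(([0,2]\cup[3,5])+6\mathbb Z)$ is closed and nowhere dense.

**Lemma 3.1.** *There is a Borel map $T:\mathbb R\times\{0,1\}^{\mathbb N}\to\mathbb R$ such that*

$$b(T(y,\xi))=y,\qquad a(T(y,\xi))\in E_\xi.$$

*The same is true with $a$ and $b$ interchanged. Neither $a$ nor $b$ is constant on an interval.*

**Proof.** Let $b_k$ be obtained from $b$ by keeping the first $k$ terms of $W$. Its Lipschitz constant is at most $\frac12+2\pi\sum_{j=1}^k100^j\le7\cdot100^k$.

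Put $\tau_0:=2y$, and suppose that $b_{k-1}(\tau_{k-1})=y$. Let $c_k$ be the least point of $y+d_k(3\xi_k+6\mathbb Z)$ with $c_k\ge\tau_{k-1}$. The interval $I_k:=[c_k,c_k+d_k]$ lies in $[\tau_{k-1},\tau_{k-1}+7d_k]$. On $I_k$ we therefore have

$$|b_{k-1}-y|\le49\cdot100^{k-1}d_k<100^kd_k.$$

The $k$th term of $W$ takes both values $\pm100^kd_k$ on $I_k$, so $b_k-y$ has a zero there. Let $\tau_k$ be the least one.

The sequence $\tau_k$ is nondecreasing and has a limit $T$ with $T-\tau_k\le7\sum_{j>k}d_j\le d_k$. Uniform convergence gives $b(T)=y$. Since $T\in[c_k,c_k+2d_k]$ for every $k$, we get $a(T)=T-y\in E_\xi$. The least zero is a lower semicontinuous function of $(c_k,y)$ on the closed set where a zero exists. By induction each $\tau_k$ is Borel in $(y,\xi)$, and hence so is $T$. Replacing $W$ by $-W$ interchanges $a$ and $b$ and does not affect the argument.

If $a$ or $b$ were constant on an interval, $W$ would have slope $\pm\frac12$ there. For large $k$, the interval contains two points $(n\pm\frac14)d_k$ with $n\in\mathbb Z$. Between them, the $k$th term of $W$ changes by $2\cdot100^kd_k$. The later terms do not change, and the earlier ones change by at most $7\cdot100^{k-1}d_k/2$ in total. So $W$ changes by more than $d_k/4$, a contradiction. □

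We use two standard facts about Borel subsets of Polish spaces [9, §§14–15]. A map with Borel graph is Borel. An injective Borel map sends Borel sets to Borel sets. In particular, (2.1) turns two Borel injections into a Borel isomorphism. Note also that every separable metric space has a Borel injection into $\{0,1\}^{\mathbb N}$, given by the indicators of a countable base.

For separable reflexive $V$, fix a dense sequence $(w_n)$ in $S^*$ and put $Q(x):=\sum_n2^{-n}|w_n(x)|^2$. This function is strictly convex, and weakly continuous on bounded sets. For $z\in V$ and $u\in S^*$, let $m_z(u)$ be the unique minimizer of $Q(\cdot-z)$ on $F(u)$.

**Lemma 3.2.** *Each $m_z:S^*\to S$ is Borel, and $m_0(\alpha u)=\bar\alpha m_0(u)$ for $|\alpha|=1$.*

**Proof.** If $u_n\to u$ in norm, every weak cluster point of $m_z(u_n)$ lies in $F(u)$. By weak compactness, $q(u):=\min_{F(u)}Q(\cdot-z)$ is lower semicontinuous. So the graph $\{(u,x)\in S^*\times S:u(x)=1,\ Q(x-z)=q(u)\}$ of $m_z$ is Borel. The last claim follows from $F(\alpha u)=\bar\alpha F(u)$ and $Q(\alpha x)=Q(x)$. □

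**Theorem 3.3.** *Let $\varphi$ be given by (3.1). Every separable reflexive Banach space has an exact g.s.i.p. of type $\varphi$ with the following properties:*

(i) *$J$ and $J^{-1}$ are Borel, and $J(\alpha y)=\bar\alpha J(y)$ for $|\alpha|=1$;*

(ii) *for each $(x,u)\in\Pi$, the set of $t$ with $J(\varphi(t)x)=\psi(t)u$ is dense in $(0,\infty)$.*

**Proof.** The unimodular scalars act isometrically on $V\setminus\{0\}$, on $V^*\setminus\{0\}$, and on $\Pi$ by $(x,u)\mapsto(\alpha x,\bar\alpha u)$. The orbit spaces are separable and metrizable. Each of the three sets therefore has a Borel map into any given Cantor set whose nonempty fibers are exactly the orbits. Call such a map a *code*.

We first construct two transversals. Take a code $\kappa:V^*\setminus\{0\}\to\{0,1\}^{\mathbb N}$ and define

$$K(v):=\exp\Big(a\big(T(\ln\|v\|_*,\kappa(v))\big)\Big)\,m_0\big(v/\|v\|_*\big).$$

By Lemmas 3.1 and 3.2, $K$ is Borel, $(K(v),v)\in\Gamma_\varphi$, and $K(\alpha v)=\bar\alpha K(v)$ for $|\alpha|=1$. Since $\ln\|K(v)\|\in E_{\kappa(v)}$, the vector $K(v)$ determines the orbit of $v$. As $K$ is injective on each orbit, it is injective. By symmetry there is a Borel injection $L:V\setminus\{0\}\to V^*\setminus\{0\}$ with $(y,L(y))\in\Gamma_\varphi$, $L(\alpha y)=\bar\alpha L(y)$ for $|\alpha|=1$, and $\ln\|L(y)\|_*\in E$.

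Next we reserve the values needed for (ii). By Lemma 3.1, the closed set

$$R:=\{(\sigma,\tau):a(\sigma)=a(\tau)\ \text{ or }\ b(\sigma)=b(\tau)\ \text{ or }\ a(\sigma)\in E\ \text{ or }\ b(\sigma)\in E\}$$

is nowhere dense in $\mathbb R^2$. For any meager $R\subseteq\mathbb R^2$, Mycielski's theorem [14] gives a dense countable union $C$ of Cantor sets such that $(\sigma,\tau)\notin R$ for distinct $\sigma,\tau\in C$. Thus $a$ and $b$ are injective on $C$ and map it outside $E$. Choose inductively pairwise disjoint Cantor sets $C_j\subseteq C$, one in each open interval with rational endpoints. Take codes $\kappa_j:\Pi\to C_j$, and define on $\mathbb N\times\Pi$

$$P(j,x,u):=e^{a(\kappa_j(x,u))}x,\qquad P^*(j,x,u):=e^{b(\kappa_j(x,u))}u.$$

The norm of either image determines $j$ and the orbit of $(x,u)$. Its direction then determines $(x,u)$. So $P$ and $P^*$ are Borel injections. Their ranges $X_0$ and $Y_0$ are Borel, and $P^*P^{-1}:X_0\to Y_0$ is a Borel isomorphism with graph in $\Gamma_\varphi$.

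The logarithms of the norms of elements of $X_0$ and $Y_0$ lie outside $E$. Hence $K$ and $L$ restrict to injections between $V^*\setminus(Y_0\cup\{0\})$ and $V\setminus(X_0\cup\{0\})$. Define $J$ by (2.1) on the latter set, by $P^*P^{-1}$ on $X_0$, and by $J(0):=0$. By Lemma 2.1, $J$ is the Riesz map of an exact g.s.i.p. All the pieces are Borel and respect the action of unimodular scalars, which gives (i). Property (ii) holds with $t=e^{\kappa_j(x,u)}$, $j\in\mathbb N$. □

By Lemma 2.1, the dual product $[v,w]_\psi:=[J^{-1}w,J^{-1}v]_\varphi$ proposed in [19] is then an exact g.s.i.p. of type $\psi$ on $V^*$. The next two results give the limits of the construction, in the regularity of $\varphi$ and in the size of $V$.

**Proposition 3.4.** *Let $\eta:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\eta(h)/h\to\infty$ as $h\to0$. The $d_k$ can be chosen so that $|W(\tau+h)-W(\tau)|\le\eta(h)$ for all $\tau\in\mathbb R$ and $h>0$. On the other hand, if $W$ is replaced by a locally Lipschitz function, then $(\mathbb K^2,\|\cdot\|_1)$ has no full g.s.i.p. of the resulting type.*

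**Proof.** Take $d_k$ so small that $2\pi100^kh\le2^{-k}\eta(h)$ for $h\le d_k$. For every $h>0$, the increment of the $k$th term is at most $2\pi100^k\min\{h,d_k\}\le2^{-k}\eta(h)$. Summing proves the first claim. The second follows from Corollary 2.6, since $(1,0)$ is exposed and not smooth. □

In particular, given $\delta>0$, a choice with $\eta\le\delta$ yields $|W|\le\delta$. The g.s.i.p. then satisfies $e^{-2\delta}\|x\|^2\le[x,x]_\varphi\le e^{2\delta}\|x\|^2$.

**Theorem 3.5.** *For a Banach space $V$ the following are equivalent:*

(a) *$V$ is reflexive and has density at most $\mathfrak c$;*

(b) *every equivalent norm on $V$ has an exact g.s.i.p. of type (1.1);*

(c) *every equivalent norm on $V$ has a full g.s.i.p. of some type.*

**Proof.** By Lemma 3.1, both $\varphi$ and $\psi$ take every positive value $\mathfrak c$ times. Under (a) we have $\#V=\#V^*=\mathfrak c$, so (B) holds for $(V,\varphi)$ and $(V^*,\psi)$ in every equivalent norm. Theorem 2.5 gives (b), which implies (c).

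Assume (c). Then $V$ is reflexive. Renorm it as $\mathbb K\oplus_1H$, where $H$ is a closed hyperplane. For $x=(1,0)$ and $u=(1,0)$ we have $F(u)=\{x\}$, while $D(x)$ is a translate of the unit ball of $H^*$. By (2.2), $\#H^*\le\mathfrak c$. The density of $V$ does not exceed that of $V^*$, so (a) follows. □

The characterization of exact s.i.p. also has a Borel form.

**Proposition 3.6.** *A separable balanced space has an exact s.i.p. whose Riesz map is a Borel isomorphism.*

**Proof.** By symmetry, (2.1) and extension along rays, it suffices to find a Borel injection $k:S^*\to S$ with $k(u)\in F(u)$.

Let $(z_n)$ be dense in $S$. If $F(u)$ contains a point $z\ne m_0(u)$, then $m_{z_n}(u)\neq m_0(u)$ for $z_n$ close to $z$. So the set $A:=\{u:\#F(u)>1\}$ is Borel. For $u\in A$, let $m'(u)$ be the first $m_{z_n}(u)$ different from $m_0(u)$. The function $Q$ increases strictly along the segment from $m_0(u)$ to $m'(u)$.

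Take the Cantor sets $C_j$ above and Borel injections $\iota_j:S^*\to C_j$. For $u\in A$, choose the first $j$ with $C_j\subseteq(Q(m_0(u)),Q(m'(u)))$, and let $k(u)$ be the point of the segment where $Q=\iota_j(u)$. Then $k$ is Borel and injective on $A$. For $u\notin A$ put $k(u):=m_0(u)$. This point is exposed, hence smooth, so it lies in no other $F(v)$. Thus $k$ is injective on $S^*$. □

The table summarizes the results for Banach spaces of density at most $\mathfrak c$.

| Types allowed | A full g.s.i.p. exists iff | An exact g.s.i.p. exists iff |
|---|---|---|
| $\sqrt t$, or all $\varphi$ of locally bounded variation | reflexive, exposed points are smooth | reflexive, exposed and smooth points coincide |
| (1.1), or all $\varphi$ | reflexive | reflexive |

## 4. Applications to regularized learning in nonsmooth spaces

We adopt the learning scheme of [19], with $V$ reflexive. Let $(\Omega,\mathcal F,\mu)$ be a probability space, and let $\{\nu_\omega:\omega\in\Omega\}\subseteq V^*$ be bounded, with $\omega\mapsto\nu_\omega(f)$ measurable for each $f$. The data are $\rho(\omega):=\nu_\omega(h)$ for a target $h\in V$. Fix $\lambda>0$ and a convex, continuously differentiable $g:\mathbb R_+\to\mathbb R_+$ with $g'>0$ on $(0,\infty)$. We minimize

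$$\mathcal E(f):=\int_\Omega|\nu_\omega(f)-\rho(\omega)|^2\,d\mu(\omega)+\lambda g(\|f\|).\tag{4.1}$$

Minimizers exist, since $\mathcal E$ is convex, continuous and coercive, but they need not be unique. The integral has derivative $-\operatorname{Re}\mathcal T_f$ at $f$, where

$$\mathcal T_f(z):=2\int_\Omega\overline{\rho(\omega)-\nu_\omega(f)}\,\nu_\omega(z)\,d\mu(\omega).$$

By the subdifferential rules for convex functions, $f_0\ne0$ is a minimizer if and only if

$$\mathcal T_{f_0}\in\lambda g'(\|f_0\|)\,D(f_0/\|f_0\|).\tag{4.2}$$

The functional $\mathcal T_{f_0}$ vanishes on $\bigcap_\omega\ker\nu_\omega$. By reflexivity it belongs to $M:=\overline{\operatorname{span}}\{\nu_\omega:\omega\in\Omega\}$.

Set-valued representer theorems of this kind are known; see [16,17]. Theorem 3.3 expresses them through one bijection, which does not depend on the samples, the data or the regularizer.

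**Theorem 4.1.** *Let $V$ be separable and reflexive, and let $J$ be as in Theorem 3.3. A vector $f_0\ne0$ minimizes (4.1) if and only if*

$$\lambda g'(\|f_0\|)\,\frac{J(cf_0)}{\|J(cf_0)\|_*}=\mathcal T_{f_0}\tag{4.3}$$

*for some $c>0$. In that case (4.3) holds for a dense set of $c>0$. Consequently, every minimizer has the form $f_0=c^{-1}J^{-1}(v)$ with $v\in M$, and $c$ can be taken arbitrarily close to $1$.*

**Proof.** By Lemma 2.1, (4.3) implies (4.2). Conversely, assume (4.2), and apply Theorem 3.3(ii) to $x:=f_0/\|f_0\|$ and $u:=\mathcal T_{f_0}/(\lambda g'(\|f_0\|))$. This gives (4.3) with $c=\varphi(t)/\|f_0\|$ for a dense set of $t$. These values of $c$ are dense because $\varphi$ is continuous and onto. For each of them, $v:=J(cf_0)$ lies in $M$. If the minimizer is $0$, take $v=0$. □

In a nonsmooth space, no choice of g.s.i.p. removes the factor $c$.

**Theorem 4.2.** *Let $V$ be reflexive and let $J$ be the Riesz map of any g.s.i.p. on $V$. The following are equivalent:*

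(a) *$V$ is smooth;*

(b) *$J(f_0)\in M$ for every problem (4.1) and every minimizer $f_0$;*

(c) *every problem (4.1) with two equally weighted samples $\nu_1,\nu_2$ has a minimizer $f_0$ with $J(f_0)\in\operatorname{span}\{\nu_1,\nu_2\}$.*

**Proof.** If $V$ is smooth and $f_0\neq0$ is a minimizer, then (4.2) shows that $J(f_0)$ is a multiple of $\mathcal T_{f_0}$. So (a) implies (b), which implies (c).

Assume (c), and suppose that some $D(x_0)$ contains $u_0\ne u_1$. Put $v:=(2u_0+u_1)/3$ and $v':=(u_0+2u_1)/3$. These functionals are linearly independent, and

$$G:=F(u_0)\cap F(u_1)=F(v)=F(v').$$

If $G$ is a single point $x$, put $w:=0$ and consider the two sample pairs $(v,0)$ and $(v',0)$. Otherwise, use Lemma 2.3 to choose $w$ exposing a point $x$ of $G$, and consider the three pairs

$$(v,w),\qquad(v',w),\qquad(v,w+v').$$

Here $w$ is not constant on $G$, so $v,v',w$ are linearly independent. In both cases the spans of the pairs have intersection $\{0\}$.

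For each pair $(\nu_1,\nu_2)$, take the data $\rho_1:=1+\lambda g'(1)$ and $\rho_2:=\nu_2(x)$. They come from a target $h$, because either the pair is independent or $\nu_2=0$. We have

$$\mathcal E(f)=\tfrac12|\nu_1(f)-\rho_1|^2+\tfrac12|\nu_2(f)-\rho_2|^2+\lambda g(\|f\|)\ge\chi(\|f\|),$$

where $\chi(r):=\frac12(\rho_1-r)_+^2+\lambda g(r)$. The function $\chi$ is convex, is strictly convex near $1$, and has $\chi'(1)=0$. Its only minimizer is therefore $1$. Since $\mathcal E(x)=\chi(1)$, every minimizer $f$ of $\mathcal E$ satisfies $\|f\|=1$, $\nu_1(f)=1$ and $\nu_2(f)=\nu_2(x)$. Thus $f\in G$ and $w(f)=w(x)$, which gives $f=x$.

By (c), $J(x)$ lies in the span of each pair. Hence $J(x)=0$, contradicting $[x,x]_\varphi>0$. □

The number two in (c) is optimal. For a single sample $su$, with $s>0$ and $u\in S^*$, the minimizers of (4.1) form a set $\beta F(u)$ with $\beta\in\mathbb K$. For a conjugate homogeneous exact s.i.p., the minimizer $f_0=\beta J^{-1}(u)$ satisfies $J(f_0)=\bar\beta u$. By Corollary 2.6, the nonsmooth space of Proposition 2.8 has such an s.i.p.
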